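\documentclass{amsart}

\usepackage{amssymb, amsmath, amsthm, bm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}
\newtheorem{prop}[lemma]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[lemma]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\bfx}{\bm{x}}
\newcommand{\bfu}{\bm{u}}
\newcommand{\bfe}{\bm{e}}
\newcommand{\bfk}{\bm{k}}
\newcommand{\bfX}{\bm{X}}
\newcommand{\bfU}{\bm{U}}
\newcommand{\bfzero}{\bm{0}}
\newcommand{\bfone}{\bm{1}}

\begin{document}

\title[Multivariate Intermediate Order Statistics]{Multivariate Intermediate Order Statistics:\linebreak A Proof by Poisson Splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

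\subjclass[2020]{Primary 62G30, secondary 62H10, 60F05}
\keywords{Intermediate order statistics, copula, $D$-norm, Poisson splitting, von Mises conditions, asymptotic normality}

\begin{abstract}
Falk and Wisheckel showed that componentwise intermediate order statistics from a copula in a max-domain of attraction are jointly asymptotically normal. We give an elementary proof, which splits the exceedances into independent Poisson counts and needs no central limit theorem except the one for a single Poisson variable.
\end{abstract}

\maketitle

\section{Introduction}

Consider a random vector (rv) $\bfX=(X_1,\dots,X_d)$ and a sequence $\bfX^{(1)},\bfX^{(2)},\dots$ of independent copies of it. Write $X_{r:n,i}$ for the $r$-th smallest of $X_i^{(1)},\dots,X_i^{(n)}$. Our subject is the vector of order statistics (os)
\[
\left(X_{n-k_1:n,1},\dots,X_{n-k_d:n,d}\right)
\]
with \emph{intermediate} ranks, which means that $k_i=k_i(n)\to\infty$ and $k_i/n\to0$. Unspecified limits are taken as $n\to\infty$.

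For fixed $k_i$ see \citet{gal75}, and for $k_i$ proportional to $n$ see \citet[Theorem 7.1.2]{reiss89}. In dimension one, \citet{smir67} characterized the asymptotic normality of intermediate os, \citet{falk89} derived it from von Mises conditions on the distribution function (df), and \citet{cooil85} treated several ranks jointly.

In dimension $d$, the possible limits and criteria for convergence were determined by \citet{chedehya97}. Bivariate os with ranks of different types are studied by \citet{barakat01} and \citet{fawi17}. \citet{fawi16} proved asymptotic normality for every copula in a max-domain of attraction and expressed the limiting covariances through a $D$-norm. This is Theorem \ref{theo:copula} below.

Theirs is the simplest earlier proof that we know. It passes from os to counts, expands the covariance matrix of a vector of indicators, and then applies a multivariate central limit theorem for triangular arrays, which in turn rests on Lindeberg's theorem and the Cram\'er--Wold device. A heavier route is to invert the multivariate tail empirical process; cf.\ \citet[Section 7.2]{dehaf06}.

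We keep the classical passage to counts, but make the remaining problem one-dimensional. Take a Poisson number of observations and sort them according to the set of components in which they are large. The classes then have \emph{independent} Poisson sizes, and each count is a sum of these sizes. Lindeberg's theorem and the Cram\'er--Wold device drop out. So does the covariance expansion with its cancelling leading terms, because the covariance of two Poisson counts is just the mean of their common part. The price is a one-line first moment bound and a passage to a subsequence. As the earlier proof is short once its central limit theorem is granted, the gain lies mainly in what has to be granted: here it is Lemma \ref{lem:poisson}, which is proved by two formulas.

The devices are old. Poisson sample sizes go back to \citet{kac49} and are used for local empirical processes by \citet{einmahl97}. Overlapping sums of independent Poisson variables form the multivariate Poisson law, see \citet{teicher54}. Weights indexed by sets of components describe extremal dependence in \citet{schlata02}, and \citet{janest22} relate them to random exceedance sets. What we contribute is the proof assembled from them.

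Section \ref{sec:copula} contains this proof. As a by-product we approximate multivariate os by ratios of sums of exponential variables, without the semidefiniteness condition of \citet[Corollary 2.4]{fawi16}. In Section \ref{sec:general} we recover their result for general margins, using the mean value theorem where they use the theorems of \citet{smir67} and \citet{falk89}.

\section{Main Results: Copula Case}\label{sec:copula}

In this section the df of $\bfX$ is a copula $C$, so that each $X_i$ is uniform on $(0,1)$. We assume that
\begin{equation}\label{eqn:expansion}
C(\bfu)=1-\norm{\bfone-\bfu}_D+o\left(\norm{\bfone-\bfu}\right)
\quad\text{as }\bfu\to\bfone=(1,\dots,1)\text{ in }[0,1]^d.
\end{equation}
Here $\norm\cdot_D$ is a $D$-norm, that is, $\norm{\bfx}_D=E\left(\max_i\abs{x_i}Z_i\right)$ for some nonnegative random variables $Z_1,\dots,Z_d$ with mean one. Condition \eqref{eqn:expansion} is the form in which \citet{fawi16} assume that $C$ lies in a max-domain of attraction.

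The unit vectors of $\R^d$ are $\bfe_1,\dots,\bfe_d$, and $S$ always stands for a subset of $\set{1,\dots,d}$. Apart from the supplement \eqref{eqn:weights}, the following statement is Theorem 2.1 of \citet{fawi16}.

\begin{theorem}[The Copula Case]\label{theo:copula}
Assume \eqref{eqn:expansion}. Let $\bfk=\bfk(n)\in\set{1,\dots,n-1}^d$ be such that $\norm{\bfk}\to\infty$, $\norm{\bfk}/n\to0$ and $\sqrt{k_i/k_j}\to k_{ij}\in(0,\infty)$ for all $i,j$. Put
\[
W_{n,i}:=\frac n{\sqrt{k_i}}\left(X_{n-k_i:n,i}-\frac{n-k_i}n\right).
\]
Then $(W_{n,i})_{i=1}^d\to_D N(\bfzero,\Sigma)$, where $\Sigma=(\sigma_{ij})$ has the entries
\[
\sigma_{ii}=1,\qquad
\sigma_{ij}=k_{ij}+k_{ji}-\norm{k_{ij}\bfe_i+k_{ji}\bfe_j}_D,\quad i\ne j.
\]
Moreover, there are numbers $\lambda_S\ge0$, $S\neq\emptyset$, with
\begin{equation}\label{eqn:weights}
\sigma_{ij}=k_{1i}k_{1j}\sum_{S\ni i,j}\lambda_S,\qquad 1\le i,j\le d.
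\end{equation}
\end{theorem}

\begin{rem}
By \eqref{eqn:weights}, the limit is the law of $\left(k_{1i}\sum_{S\ni i}\zeta_S\right)_{i=1}^d$ with independent $\zeta_S\sim N(0,\lambda_S)$. The proof identifies $\zeta_S$ as the fluctuation in the number of observations that are large exactly in the components belonging to $S$. Two os are thus correlated through the summands they share, which explains why $\sigma_{ij}\ge0$. The matrix $\Sigma$ may be singular. Throughout, $N(0,0)$, the Poisson law with mean $0$ and the gamma law with shape $0$ are the point mass at $0$.
\end{rem}

Suppose now that $k_1=\dots=k_d=k$, so that $k_{ij}=1$ and $\sigma_{ij}=2-\norm{\bfe_i+\bfe_j}_D$ for $i\ne j$. Take independent gamma variables $\gamma_S$ with shape $\lambda_S$ and scale one, and put
\[
\eta_i:=\sum_{S\ni i}\gamma_S,\qquad 1\le i\le d.
\]
This is the multivariate gamma construction of \citet{presza78}. By \eqref{eqn:weights}, the rv $\bm\eta=(\eta_1,\dots,\eta_d)$ has standard exponential margins and covariance matrix $\Sigma$. It leads to the following consequence of the theorem.

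\begin{cor}\label{cor:ratios}
In Theorem \ref{theo:copula} let all $k_i$ equal $k$. With independent copies $\bm\eta^{(1)},\bm\eta^{(2)},\dots$ of $\bm\eta$, put $R_{n,i}:=\sum_{l=1}^{n-k}\eta_i^{(l)}\big/\sum_{l=1}^{n+1}\eta_i^{(l)}$. Then
\[
\sup_{\bfx\in\R^d}\abs{P\left((X_{n-k:n,i})_{i=1}^d\le\bfx\right)-P\left((R_{n,i})_{i=1}^d\le\bfx\right)}\to0.
\]
\end{cor}

The margins of the two vectors agree exactly, by the representation of uniform os through exponential variables \citep[Corollary 1.6.9]{reiss89}. \citet[Corollary 2.4]{fawi16} obtain such an approximation from squared normal variables, provided that the matrix $\big(\sigma_{ij}^{1/2}\big)$ is positive semidefinite.

That proviso can fail under \eqref{eqn:expansion}. With indices modulo $4$, the copula $\prod_{i=1}^4\min(u_i,u_{i+1})^{1/2}$ has the $D$-norm $\frac12\sum_{i=1}^4\max(\abs{x_i},\abs{x_{i+1}})$. Hence $\sigma_{i,i+1}=1/2$ and $\sigma_{i,i+2}=0$, and $(1,-1,1,-1)$ is an eigenvector of $\big(\sigma_{ij}^{1/2}\big)$ with eigenvalue $1-\sqrt2<0$.

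\begin{proof}[Proof of Corollary \ref{cor:ratios}]
Let $G_i$ be the denominator of $R_{n,i}$ and $T_i$ the sum of its last $k+1$ terms. Then
\[
\frac n{\sqrt k}\left(R_{n,i}-\frac{n-k}n\right)
=\frac n{G_i}\left(\frac{k-T_i}{\sqrt k}+\sqrt{\frac kn}\,\frac{G_i-n}{\sqrt n}\right).
\]
In probability, $n/G_i$ tends to one and the last summand to zero. The ordinary central limit theorem for iid rv therefore shows that these $d$ variables converge jointly to $N(\bfzero,\Sigma)$, as do the $W_{n,i}$. The limiting df is continuous, so both sequences of df converge uniformly.
\end{proof}

For Theorem \ref{theo:copula} we need two textbook properties of the Poisson law, whose proofs we include.

\begin{lemma}[Poisson Counts]\label{lem:poisson}
\leavevmode
\begin{enumerate}
\item[(i)] Consider iid labels from a finite set, the label $s$ having probability $q_s$, and an independent Poisson variable $M$ with mean $n$. Let $\Pi_s$ be the number of times that $s$ occurs among the first $M$ labels. Then the $\Pi_s$ are independent Poisson variables with means $nq_s$.
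\item[(ii)] Let $Y_n$ be Poisson with mean $\mu_n$. If $k=k(n)\to\infty$ and $\mu_n/k\to\lambda\in[0,\infty)$, then $(Y_n-\mu_n)/\sqrt k\to_D N(0,\lambda)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For integers $m_s\ge0$ with sum $m$,
\[
P(\Pi_s=m_s\text{ for all }s)=e^{-n}\frac{n^m}{m!}\cdot m!\prod_s\frac{q_s^{m_s}}{m_s!}
=\prod_s e^{-nq_s}\frac{(nq_s)^{m_s}}{m_s!}.
\]
This is (i). The characteristic function in (ii) is
\[
\exp\left(\mu_n\left(e^{\mathrm it/\sqrt k}-1-\mathrm it/\sqrt k\right)\right)\to e^{-\lambda t^2/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:copula}]
Fix $\bfx\in\R^d$ and put $p_i:=(k_i-x_i\sqrt{k_i})/n$. Then $p_i\sim k_i/n$, and $p_i\in(0,1)$ for large $n$. Let $N_i(m)$ be the number of $l\le m$ with $X_i^{(l)}>1-p_i$. We have
\[
W_{n,i}\le x_i\iff X_{n-k_i:n,i}\le1-p_i\iff N_i(n)\le k_i=np_i+x_i\sqrt{k_i}.
\]
A df with standard normal margins is continuous, so it suffices to show that
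\begin{equation}\label{eqn:counts}
\left(\frac{N_i(n)-np_i}{\sqrt{k_i}}\right)_{i=1}^d\to_D N(\bfzero,\Sigma).
\end{equation}

Let $M$ be Poisson with mean $n$ and independent of the observations. We may replace $N_i(n)$ by $N_i(M)$ in \eqref{eqn:counts}, because
\[
E\abs{N_i(M)-N_i(n)}=p_i\,E\abs{M-n}\le p_i\sqrt n=o\big(\sqrt{k_i}\big).
\]

Label $\bfX^{(l)}$ by the set $\{i:X_i^{(l)}>1-p_i\}$, and define $q_S$ and $\Pi_S$ as in Lemma \ref{lem:poisson}(i). Then
\[
N_i(M)-np_i=\sum_{S\ni i}(\Pi_S-nq_S).
\]
For $S\ne\emptyset$ the sequence $nq_S/k_1$ is bounded, since $q_S\le p_i$ for $i\in S$. It is enough to prove \eqref{eqn:counts} along some subsequence of any given subsequence, so we may assume that $nq_S/k_1\to\lambda_S$ for all $S\ne\emptyset$. By Lemma \ref{lem:poisson}, the variables $(\Pi_S-nq_S)/\sqrt{k_1}$, $S\neq\emptyset$, are independent and converge in distribution, hence jointly, to independent $\zeta_S\sim N(0,\lambda_S)$.

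The vector in \eqref{eqn:counts} therefore converges to the centered normal rv $\left(k_{1i}\sum_{S\ni i}\zeta_S\right)_{i=1}^d$, whose covariances are
\[
k_{1i}k_{1j}\sum_{S\ni i,j}\lambda_S=\lim\frac n{\sqrt{k_ik_j}}\,P(X_i>1-p_i,\,X_j>1-p_j).
\]
The probability on the right is $p_i$ if $i=j$. If $i\ne j$, then by \eqref{eqn:expansion} it is
\[
p_i+p_j-\big(1-C(\bfone-p_i\bfe_i-p_j\bfe_j)\big)
=p_i+p_j-\norm{p_i\bfe_i+p_j\bfe_j}_D+o(p_i+p_j).
\]
As $np_i/\sqrt{k_ik_j}\to k_{ij}$, the limit is $\sigma_{ij}$ in both cases. This proves \eqref{eqn:counts} and \eqref{eqn:weights}.
\end{proof}

\section{Main Results: General Case}\label{sec:general}

Now let $\bfX$ have an arbitrary df $F$. Following \citet{sklar59}, write $F(\bfx)=C(F_1(x_1),\dots,F_d(x_d))$ with a copula $C$ and the margins $F_i$. We may then take $X_i^{(l)}=F_i^{-1}\big(U_i^{(l)}\big)$, where $\bfU^{(1)},\bfU^{(2)},\dots$ are iid with df $C$ and $F_i^{-1}(u):=\inf\set{t:F_i(t)\ge u}$.

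Let $\omega_i:=\sup\set{t:F_i(t)<1}$. Assume that $F_i$ has a positive derivative $f_i$ on some interval $(t_i,\omega_i)$, and let $h_i:=f_i/(1-F_i)$ be the hazard rate. The three von Mises conditions all have the form
\begin{equation}\label{eqn:vonMises}
\lim_{t\uparrow\omega_i}g_i(t)h_i(t)=1,
\end{equation}
where $g_i$ is one of the following functions, with $\alpha_i>0$:
\begin{align*}
g_i(t)&=\frac1{1-F_i(t)}\int_t^{\omega_i}(1-F_i(s))\,ds,&&\omega_i\le\infty,\tag{vM1}\\
g_i(t)&=t/\alpha_i,&&\omega_i=\infty,\tag{vM2}\\
g_i(t)&=(\omega_i-t)/\alpha_i,&&\omega_i<\infty.\tag{vM3}
\end{align*}
Put $b_{ni}:=F_i^{-1}(1-k_i/n)$ and $a_{ni}:=\sqrt{k_i}/(nf_i(b_{ni}))$. We admit all norming constants $c_{ni}>0$ and $d_{ni}\in\R$ with
\begin{equation}\label{eqn:norming}
c_{ni}/a_{ni}\to1,\qquad(d_{ni}-b_{ni})/a_{ni}\to0.
\end{equation}

The next result is Proposition 3.1 of \citet{fawi16}. Our proof handles the three conditions together. It uses that $g_i$ is nearly constant over distances of smaller order than $g_i$, an argument familiar from the study of von Mises functions; cf.\ \citet[Chapter 1]{resn87}.

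\begin{prop}
Let $C$, $\bfk$ and $\Sigma$ be as in Theorem \ref{theo:copula}. If \eqref{eqn:vonMises} and \eqref{eqn:norming} hold for every $i$, then
\[
\left(\frac{X_{n-k_i+1:n,i}-d_{ni}}{c_{ni}}\right)_{i=1}^d\to_D N(\bfzero,\Sigma).
\]
\end{prop}

\begin{proof}
Fix $\bfx\in\R^d$ and put $y_{ni}:=c_{ni}x_i+d_{ni}$. The inequality $X_{n-k_i+1:n,i}\le y_{ni}$ is equivalent to $U_{n-k_i+1:n,i}\le F_i(y_{ni})$, that is, to
\[
\frac n{\sqrt{k_i}}\left(U_{n-k_i+1:n,i}-\frac{n-k_i}n\right)\le\frac{k_i-n(1-F_i(y_{ni}))}{\sqrt{k_i}}.
\]
The left sides converge jointly to $N(\bfzero,\Sigma)$, by Theorem \ref{theo:copula} with $k_i-1$ in place of $k_i$ and Slutsky's lemma. It remains to show that the right side tends to $x_i$, which is the condition of \citet{smir67}. We drop the index $i$ and put $H:=-\log(1-F)$, so that $H'=h$ near $\omega$.

Near $\omega$ the function $g$ is positive and has a bounded derivative; in case (vM1) this follows from $g'=gh-1\to0$. Furthermore, as $t\uparrow\omega$,
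\begin{equation}\label{eqn:g}
g(t)=O(t)\ \text{ if }\omega=\infty,\qquad g(t)=O(\omega-t)\ \text{ if }\omega<\infty.
\end{equation}
The first bound holds because $g'$ is bounded, and the second is clear from the formulas for $g$. If $\omega<\infty$, then \eqref{eqn:vonMises} and \eqref{eqn:g} give $H'(t)\ge c/(\omega-t)$ near $\omega$ for some $c>0$. Thus $H(t)\to\infty$, and $F$ has no atom at $\omega$. In every case, therefore, $b_n$ tends to $\omega$ from below and $1-F(b_n)=k/n$ for large $n$.

It follows that $a_n=1/(\sqrt k\,h(b_n))$, and \eqref{eqn:norming} and \eqref{eqn:vonMises} yield
\[
y_n-b_n=\frac{x+o(1)}{\sqrt k\,h(b_n)}=o(g(b_n)).
\]
By \eqref{eqn:g}, $y_n$ also tends to $\omega$ from below. The mean value theorem gives $H(y_n)-H(b_n)=h(z_n)(y_n-b_n)$ with $z_n$ between $b_n$ and $y_n$. Since $g'$ is bounded, $g(z_n)\sim g(b_n)$, and so $h(z_n)\sim h(b_n)$ by \eqref{eqn:vonMises}. Consequently
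\[
n(1-F(y_n))=k\,e^{H(b_n)-H(y_n)}=k\exp\left(-\frac{x+o(1)}{\sqrt k}\right)=k-(x+o(1))\sqrt k,
\]
as required.
\end{proof}

\end{document}
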